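# Learning the Optimal Filter of a Nonergodic Signal: a Range Criterion, with the Example of Pseudo–Mixing Walks

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Markov signal in $\mathbb R^m$ with unknown transition kernel is observed in additive white noise with known density. We construct a single filter, depending only on this density, whose mean total variation distance to the optimal filter vanishes in time average whenever the expected number of unit cubes visited in $n$ steps is $o(n)$. We assume that convolution by the noise density is injective, and that the recentred transition densities are tight in $L^1$. This covers every positive Harris recurrent signal with a transition density, as well as many null recurrent and transient signals. The range condition is sharp: arbitrarily close to any kernel whose recentred densities are relatively compact in $L^1$, there is a random kernel for which any given filter almost surely fails unless the condition holds. For regular reversible signals comparable with a pseudo–mixing random walk, the minimax error at time $n$ tends to zero if and only if the walk is recurrent. With steps of finite variance and Laplace observation noise, this error decays polynomially in dimension one and logarithmically in dimension two, and it does not tend to zero in higher dimensions.

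**Key-words:** nonlinear filter, nonergodic signal, unknown dynamics, universal filter, range, recurrence, pseudo–mixing.

## 1 Introduction

The long time behaviour of the optimal filter for nonergodic signals has mostly been studied with a known model. Budhiraja and Ocone [2] proved stability w.r.t. the initial condition for accurate observations. Le Gland and Oudjane [13] obtained stability and uniform particle approximations for pseudo–mixing signals, by truncating the likelihood. The accuracy requirement for stability was later relaxed by van Handel [22] and by Douc, Gassiat, Landelle and Moulines [6].

One motivation given in [13, Section 3] is that the model is rarely known. Robustness results such as [3, 8] control the effect of a model error, but do not remove it. An unknown parameter is treated in [20], and unknown trends over a finite hidden chain in [14]. Nonparametric results are available for finite state spaces [5, 16, 23], for stationary signals [7, 11], and for null recurrent chains observed without noise [10]. We are not aware of a result on learning the optimal filter when the kernel is entirely unknown and the signal is null recurrent or transient.

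The objective of this paper is to decide when this can be done, for an additive sensor with known noise density. The answer is given by the *range* $R_n$, the number of unit cubes visited by the signal up to time $n$. Under the injectivity and tightness assumptions of Section 2, Theorem 4.1 provides a filter $\hat\mu_n$, which uses no model of the signal, such that for every $\varepsilon>0$
$$\frac1n\sum_{k=1}^n\mathbb E\|\mu_k-\hat\mu_k\|\le\varepsilon+C_\varepsilon\,\frac{\mathbb E R_n}{n},$$
where $\mu_k$ is the optimal filter. No mixing, moment or signal–to–noise condition is needed. Theorem 5.1 bounds the error of any filter from below by $c\,\mathbb ER_n/n-O(1/n)$, for almost every kernel in a family of arbitrarily small perturbations.

For pseudo–mixing signals with tight increments and uniformly sublinear range, the time average can be removed (Theorem 6.2). For reversible walks in an unknown medium, the optimal filter can then be learned exactly when the reference walk is recurrent (Theorem 7.2). Theorem 7.3 gives rates under further assumptions; we do not determine their optimal exponents.

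The construction rests on two facts:

- on average, the optimal predictor is close to a fixed function of a few rounded past observations,
- apart from a small fraction of the times, the number of different rounded patterns is at most a constant times the range.

Several tools are borrowed. Localizing the signal near an observation, and averaging the Bayes formula over the next one, are the methods of [13]. The entropy bound on predictors is in the spirit of Clark, Ocone and Coumarbatch [4], and its combination with deconvolution follows [22]. Forecasting from earlier occurrences of a pattern was developed for stationary processes in [17, 18]. The closest analogue of our criterion is the condition of sublinear visits of Hanneke [9] and Blanchard [1], which concerns supervised learning from exactly observed inputs and involves all countable partitions.

Section 2 describes the model, and Section 3 proves the two facts above. The universal filter is studied in Section 4, and the converse is proved in Section 5. Sections 6 and 7 deal with pseudo–mixing signals.

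## 2 Signal and observation model

Let $E=\mathbb R^m$, with the maximum norm $|\cdot|$. We write $\|\cdot\|$ for the total variation norm and identify densities with measures, so that $\|\cdot\|$ is also the $L^1$ norm.

- The signal $\{X_n,\ n\ge0\}$ is a homogeneous Markov chain in $E$, with initial distribution $\mu_0$ and kernel $Q$, both unknown.
- The observations are $Y_n=X_n+V_n$ for $n\ge1$. The $V_n$ are i.i.d., independent of the signal, and have a known density $g$.

Let $\mathcal Y_n=\sigma(Y_1,\dots,Y_n)$ and $\Psi_n(x)=g(Y_n-x)$. For a finite nonnegative measure $\rho$, let $\Psi_n\cdot\rho$ be the probability distribution proportional to $\Psi_n(x)\rho(dx)$, or $\Psi_n(x)\,dx$ if normalization is impossible. We write
$$\nu_n=\mathbb P[X_n\in\cdot\mid\mathcal Y_{n-1}],\qquad \mu_n=\Psi_n\cdot\nu_n,\qquad p_n=g*\nu_n .$$
Thus $\mu_n$ is the optimal filter, and $p_n$ is the conditional density of $Y_n$ given $\mathcal Y_{n-1}$.

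A *filter* is any sequence $\tilde\mu$ of probability distributions such that $\tilde\mu_n$ is a measurable function of $Y_{1:n}$. Its average error is
$$\mathcal E_n(\tilde\mu)=\frac1n\sum_{k=1}^n\mathbb E\|\mu_k-\tilde\mu_k\| .$$

For $\delta=2^{-j}$, a *$\delta$–cube* is a set $\delta\,(c+[0,1)^m)$ with $c\in\mathbb Z^m$. A $1$–cube is called a *cell*, and $[x]\in\mathbb Z^m$ is the integer part of $x$. The range is
$$R_n=\#\{[X_0],\dots,[X_n]\}.$$

**Assumption A1** The only finite signed measure $\rho$ with $g*\rho=0$ is $\rho=0$.

**Assumption A2** The kernel has the form $Q(x,dx')=q_x(x'-f(x))\,dx'$, where $f$ and $q$ are measurable and
$$|f(x)-f(z)|\le a\,(1+|x-z|)\qquad\text{for all }x,z\in E.$$
For every $\eta>0$ there is a set $\mathcal K_\eta$ of probability densities, compact in $L^1$, such that $\mathbb P[q_{X_n}\notin\mathcal K_\eta]\le\eta$ for all $n\ge0$.

We say that A2 holds *uniformly* if one compact set contains all the $q_x$. Assumption A1 holds as soon as the Fourier transform $\hat g$ is nonzero on a dense set, e.g. for Gaussian, Laplace, Cauchy or uniform noise. Assumption A2 requires no continuity in $x$, and none of $f$, $a$, $\mathcal K_\eta$ has to be known.

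For a density $\rho$, let $\sigma(\rho,b)=\sup_{|y|\le b}\|\rho(\cdot+y)-\rho\|$. By the Kolmogorov–Riesz theorem, a set of probability densities is relatively compact if and only if it is tight and $\sigma(\rho,b)\to0$ uniformly on it as $b\to0$. Put $W_n=X_n-f(X_{n-1})$. Since $\sigma(\cdot,b)$ is convex, A2 implies
$$\alpha(r)=\sup_{n\ge1}\mathbb P[|W_n|>r]+\mathbb P[|V_1|>r]\xrightarrow[r\to\infty]{}0,\qquad \bar\sigma(b)=\sup_{n\ge1}\mathbb E\,\sigma(\nu_n,b)\xrightarrow[b\to0]{}0 .$$
If $A_\delta\rho$ is obtained by averaging $\rho$ on each $\delta$–cube, then
$$\|\rho-A_\delta\rho\|\le\delta^{-m}\int_{|y|\le\delta}\|\rho(\cdot+y)-\rho\|\,dy\le2^m\sigma(\rho,\delta).\tag{1}$$

**Lemma 2.1.** *Let $P(dy,dx)=P_1(dy)P(dx|y)$ be a probability distribution, and let $P'(dy,dx)=P'_1(dy)P'(dx|y)$ be a finite nonnegative measure, where $P(\cdot|y)$ and $P'(\cdot|y)$ are Markov kernels. Then*
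$$\int\|P(\cdot|y)-P'(\cdot|y)\|\,P_1(dy)\le2\,\|P-P'\| .$$

*Proof of Lemma 2.1.* The left hand side is the distance from $P$ to $P_1(dy)P'(dx|y)$. It is therefore at most $\|P-P'\|+\|P'_1-P_1\|$. □

In particular, for any $\mathcal Y_{n-1}$–measurable finite nonnegative measure $\rho$,
$$\mathbb E\big[\,\|\mu_n-\Psi_n\cdot\rho\|\mid\mathcal Y_{n-1}\big]\le2\,\|\nu_n-\rho\| .\tag{2}$$

## 3 Finite memory of the optimal predictor

In this section and the next, constants depend only on $\varepsilon$, $g$, $a$ and the sets $\mathcal K_\eta$. In Lemma 3.3 they may also depend on $J$.

**Definition 3.1 (Word).** *The* word *$w_j(k)$ of level $j\ge0$ at time $k\ge1$ is the list of the $2^{-j}$–cubes containing $Y_{k-1},\dots,Y_{k-j}$, with the convention $Y_i=0$ for $i\le0$.*

The word $w_j(k)$ is $\mathcal Y_{k-1}$–measurable, and it determines $w_J(k)$ for all $J\le j$.

**Proposition 3.2.** *Under Assumption A2, for every $\varepsilon>0$ there exist an integer $J$ and a deterministic map $\Pi$ from words of level $J$ to probability densities, such that for all $n\ge1$*
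$$\sum_{k=1}^n\mathbb E\|p_k-\Pi(w_J(k))\|\le\varepsilon n+2J .$$

The map $\Pi$ depends on $Q$, and is used only in the analysis.

**Lemma 3.3.** *Let $\Gamma_{J,n}$ be the number of different words among $w_J(1),\dots,w_J(n)$. Under Assumption A2, for every $J\ge1$ and $\varepsilon>0$ there is a constant $C$ such that $\mathbb E\,\Gamma_{J,n}\le\varepsilon n+C\,\mathbb ER_n$ for all $n\ge1$.*

*Proof of Proposition 3.2.* Let $\eta=\varepsilon/11$, and choose $r$ with $\mathbb P[|V_1|>r]\le\eta$. Fix a positive continuous probability density $\lambda$, and put $\lambda_z=\lambda(\cdot-f(z))$. The set
$$\{\rho(\cdot-y):\ \rho\in\mathcal K_\eta,\ |y|\le a(2+r)\}$$
is compact. Hence there is $M\ge1$ such that each of its elements is within $\eta$ of a probability density bounded by $M\lambda$.

Call a time $s\ge1$ *good* if $|V_s|\le r$ and $q_{X_s}\in\mathcal K_\eta$. This event depends only on $(X_s,Y_s)$ and has probability at least $1-2\eta$. At a good time $|X_s-[Y_s]|\le r+1$, so $Q(X_s,\cdot)$ is within $\eta$ of a probability density bounded by $M\lambda_{[Y_s]}$.

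Choose $L\ge1$ with $2\log M\le\eta^2L$. Then choose $J\ge L$ such that $2^mL\,\sigma(g,\delta)\le\eta$, where $\delta=2^{-J}$.

Let $P_\rho$ be the law of $Y_{1:L}$ when $X_1$ has law $\rho$, and let $\bar P_\rho$ be its average on products of $\delta$–cubes. The observations are independent given the signal, so (1) yields $\|P_\rho-\bar P_\rho\|\le\eta$. Let $p^\rho_i$ and $\bar p^\rho_i$ be the conditional densities of the $i$–th coordinate given the preceding ones, under $P_\rho$ and $\bar P_\rho$ respectively. We choose $\bar p_i^\rho$ to depend on the preceding coordinates only through their $\delta$–cubes.

Suppose that $\|\rho-\rho'\|\le\eta$ and $\rho'\le M\lambda_z$. Then $\bar P_{\rho'}\le M\bar P_{\lambda_z}$, so the relative entropy of $\bar P_{\rho'}$ w.r.t. $\bar P_{\lambda_z}$ is at most $\log M$. The chain rule and Pinsker's inequality give
$$\frac1L\sum_{i=1}^L\int\|\bar p_i^{\rho'}-\bar p_i^{\lambda_z}\|\,d\bar P_{\rho'}\le\sqrt{\frac{2\log M}{L}}\le\eta .$$
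Now $\|P_\rho-\bar P_{\rho'}\|\le2\eta$. Integrating against $P_\rho$ instead costs at most $2\eta$, because the integrand lies in $[0,2]$. Replacing $\bar p_i^{\rho'}$ by $p_i^\rho$ then costs at most $4\eta$, by Lemma 2.1. Therefore
$$\frac1L\sum_{i=1}^L\int\|p_i^{\rho}-\bar p_i^{\lambda_z}\|\,dP_{\rho}\le7\eta .\tag{3}$$

For $s\ge1$ and $1\le i\le L$, let $\pi_{s,i}=\bar p_i^{\lambda_z}(\cdot\mid Y_{s+1:s+i-1})$ with $z=[Y_s]$. Given $X_s$ and $\mathcal Y_s$, the next $L$ observations have law $P_{Q(X_s,\cdot)}$. Hence $p_{s+i}$ is the conditional expectation of $p_i^{Q(X_s,\cdot)}(\cdot\mid Y_{s+1:s+i-1})$ given $\mathcal Y_{s+i-1}$. We apply Jensen's inequality, then use (3) if $s$ is good and the bound $2$ otherwise. This gives
$$\frac1L\sum_{i=1}^L\mathbb E\|p_{s+i}-\pi_{s,i}\|\le7\eta+4\eta=\varepsilon .$$
For $k>L$, the density $L^{-1}\sum_{i=1}^L\pi_{k-i,i}$ is a function of $w_J(k)$, and this function does not depend on $k$. Call it $\Pi$. Summing the last inequality over $s\le n$, and bounding each of the first $L$ terms by $2$, concludes the proof. □

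*Proof of Lemma 3.3.* Choose $r$ with $J\alpha(r)\le\varepsilon$. Discard the times $k\le J$. Discard also the times $k$ such that $|W_t|>r$ or $|V_t|>r$ for some $k-J\le t<k$. On average at most $J+\varepsilon n$ times are discarded.

If $|W_t|\le r$, then $X_t$ is within $r+2a$ of $f([X_{t-1}])$. So $[X_t]$ has a bounded number of possible values given $[X_{t-1}]$. If $|V_t|\le r$, the $2^{-J}$–cube of $Y_t$ has a bounded number of possible values given $[X_t]$. At a retained time $k$, the word $w_J(k)$ thus has a bounded number of possible values given $[X_{k-J}]$, which itself takes at most $R_n$ values. Since $R_n\ge1$, the result follows. □

## 4 Approximation of the optimal filter by a universal filter

Under A1, the functions $g*\varphi$, with $\varphi$ a real Schwartz function, are dense in $C_0(E)$. Indeed, the reflection $\rho$ of a finite signed measure annihilating them satisfies $g*\rho=0$.

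For each $j\ge0$ we can therefore fix a continuous probability density $K_j$ supported in $\{|x|\le2^{-j}\}$, a Schwartz function $\varphi_j$, a number $B_j\ge1$ and an integer $N_j$, such that
$$\|g*\varphi_j-K_j\|_\infty\le2^{-j},\qquad (2\pi)^{-m}\!\int|\hat\varphi_j(\xi)|\,d\xi\le B_j,\qquad N_j\ge4^jB_j^2 .\tag{4}$$
These choices depend only on $g$. Note that $\|\varphi_j\|_\infty\le B_j$.

Time is divided into *epochs* $\{2^e,\dots,2^{e+1}-1\}$, $e\ge0$. Epoch $e$ is divided into successive *phases*, of levels $j=e,e-1,\dots,0$. A phase of level $j$ runs as follows.

(i) **Matching.** The times $k$ of the phase which share the same word $w_j(k)$ are grouped chronologically into *batches* of size $N_j$. A time is *untrained* if it belongs to the first batch of its word, and *trained* otherwise. The phase ends at its $2^{e-j}$–th untrained time or at the end of the epoch, whichever comes first.

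(ii) **Prediction.** If $k$ is untrained, set $\hat\nu_k=0$. Otherwise let $b(k)$ be the preceding batch with the same word, and set
$$u_k=\frac1{N_j}\sum_{t\in b(k)}\varphi_j(\cdot-Y_t),\qquad\hat\nu_k=(u_k-c_k)^+,$$
where $c_k$ is the smallest nonnegative number such that $\int\hat\nu_k\le1$.

(iii) **Correction.** Set $\hat\mu_k=\Psi_k\cdot\hat\nu_k$.

A phase of level $0$ cannot end before its epoch does. So every time belongs to exactly one phase and one batch, and both are determined by the preceding observations.

**Theorem 4.1.** *If Assumptions A1 and A2 hold, then for every $\varepsilon>0$ there is a constant $C$ such that for all $n\ge1$*
$$\mathcal E_n(\hat\mu)\le\varepsilon+C\,\frac{\mathbb ER_n}{n}.$$
*In particular, $\mathcal E_n(\hat\mu)\to0$ whenever $\mathbb ER_n=o(n)$. If A2 holds uniformly, then $C$ does not depend on $\mu_0$.*

*Proof of Theorem 4.1.* Let $d_k=\int(\nu_k-\hat\nu_k)^+\le1$. Since $\int\hat\nu_k\le1$, we have $\|\nu_k-\hat\nu_k\|\le2d_k$. By (2),
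$$\mathbb E\|\mu_k-\hat\mu_k\|\le4\,\mathbb Ed_k .\tag{5}$$

*Step 1: choice of parameters.* Let $\eta=\varepsilon/92$, and choose $r\ge1$ with $\alpha(r)\le\eta$. Let $U_k$ be the closed ball with centre $f(Y_{k-1})$ and radius $r+a(1+r)$, and let $v\ge1$ be its volume. For $k\ge2$ we have $\mathbb E\,\nu_k(U_k^c)=\mathbb P[X_k\notin U_k]\le\eta$.

Next choose $I$ with $\bar\sigma(2^{-I})\le\eta$ and $v2^{-I}\le\eta$, and put $s_k=\sigma(\nu_k,2^{-I})$. Finally apply Proposition 3.2 with tolerance $\eta/(vB_I)$, and put $\Delta_k=\|p_k-\Pi(w_J(k))\|$. Finer words determine coarser ones, so we may assume $J\ge I$.

*Step 2: trained times of level at least $J$.* Let $k$ be trained, of level $j\ge J$, and let $b=b(k)$. Define
$$\bar\nu=\frac1{N_j}\sum_{t\in b}\nu_t,\qquad S_b=\sum_{t\in b}\big(\varphi_j(\cdot-Y_t)-\varphi_j*p_t\big).$$
Then $u_k=(g*\varphi_j)*\bar\nu+S_b/N_j$, so
$$\|u_k-K_j*\bar\nu\|_\infty\le\beta_k:=2^{-j}+\|S_b\|_\infty/N_j .$$
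As $(u_k-\beta_k)^+\le K_j*\bar\nu$, we have $c_k\le\beta_k$, and hence $\hat\nu_k\ge K_j*\bar\nu-2\beta_k$. It follows that
$$d_k\le\nu_k(U_k^c)+2v\beta_k+\frac1{N_j}\sum_{t\in b}\int_{U_k}|\nu_k-K_j*\nu_t| .$$

We compare $\nu_k$ and $\nu_t$ at the fixed resolution $I$, so that the large constant $B_j$ never multiplies the memory error. We have $\|\nu_k-K_I*\nu_k\|\le s_k$ and $\|K_I*\nu_t-K_j*\nu_t\|\le2s_t$. Moreover $w_J(t)=w_J(k)$, so (4) gives
$$\|K_I*(\nu_k-\nu_t)\|_\infty\le2^{1-I}+B_I\|p_k-p_t\|\le2^{1-I}+B_I(\Delta_k+\Delta_t).$$
Consequently
$$d_k\le\nu_k(U_k^c)+4\eta+s_k+vB_I\Delta_k+\frac1{N_j}\Big(2v\|S_b\|_\infty+\sum_{t\in b}(2s_t+vB_I\Delta_t)\Big).$$
The batches are disjoint, and a batch of level $j$ is used by at most $N_j$ later times. Summing over the trained times $k\le n$ of level at least $J$, we obtain
$$\mathbb E\sum_kd_k\le10\,\eta n+C+2v\,\mathbb E\sum_b\|S_b\|_\infty .\tag{6}$$
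The last sum runs over the complete batches of level at least $J$ in the epochs with $2^e\le n$.

*Step 3: sampling error.* By Fourier inversion, for a batch $b$ of level $j$,
$$\|S_b\|_\infty\le(2\pi)^{-m}\!\int|\hat\varphi_j(\xi)|\,|Z_b(\xi)|\,d\xi,\qquad Z_b(\xi)=\sum_{t\in b}\big(\mathrm e^{-\mathrm i\xi\cdot Y_t}-\mathbb E[\mathrm e^{-\mathrm i\xi\cdot Y_t}\mid\mathcal Y_{t-1}]\big).$$
Fix an epoch $e$ and a level $j$. For $t'<t$, the event that $t'$ and $t$ lie in the same batch of this phase belongs to $\mathcal Y_{t-1}$. The cross terms therefore have mean zero, and $\mathbb E\sum_b|Z_b(\xi)|^2\le2^e$, where the sum is over all batches of the phase, complete or not.

At most $2^e/N_j$ of these batches are complete. By the Cauchy–Schwarz inequality and (4), they contribute at most $B_j2^e/\sqrt{N_j}\le2^{e-j}$ to the last expectation in (6). Since
$$\sum_{e:\,2^e\le n}\ \sum_{j\ge J}2^{e-j}\le4\cdot2^{-J}n,\tag{7}$$
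the last term of (6) is at most $8\eta n$.

*Step 4: the remaining times.* By the stopping rule and (7), at most $4\eta n$ times $k\le n$ are untrained and of level at least $J$.

Suppose that epoch $e$ contains a time $k\le n$ of level less than $J$. Then either $e<J$, or its phase of level $J$ has already produced $2^{e-J}$ untrained times. Each word accounts for at most $N_J$ untrained times in that phase. In both cases $2^e\le2^JN_J\Gamma_{J,n}$.

The total length of such epochs is thus at most $2^{J+1}N_J\Gamma_{J,n}$. By Lemma 3.3, applied with tolerance $\eta/(2^{J+1}N_J)$, its expectation is at most $\eta n+C\,\mathbb ER_n$.

Altogether $\sum_{k\le n}\mathbb Ed_k\le23\,\eta n+C\,\mathbb ER_n$, and (5) concludes the proof. □

**Example 4.2.** Let the signal be positive Harris recurrent, with a transition density and any initial distribution. The law of $X_n$ converges in total variation along each residue class modulo the period [15, Chapter 13]. So both $X_n$ and the $L^1$–valued variables $Q(X_n,\cdot)$ are tight. Assumption A2 then holds with $f=0$. Also $\mathbb ER_n\le(2r+2)^m+\sum_{k\le n}\mathbb P[|X_k|>r]$ for every $r$, so $\mathbb ER_n=o(n)$. Under A1, the filter $\hat\mu$ is therefore consistent for all such signals, without any smoothness or rate of mixing.

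**Example 4.3.** Assumption A2 holds uniformly for $X_n=f(X_{n-1})+W_n$, with $f$ Lipschitz and the $W_n$ i.i.d. with any density. Take $m=1$, centred integrable noise, and $f(x)=x+b(x)$ with $b(x)\to0$ at infinity. If $|b|\le\eta$ outside $[-r,r]$, then considering the last visit to this interval gives
$$\max_{k\le n}|X_k|\le|X_0|+r+\|b\|_\infty+\eta n+2\max_{k\le n}|W_1+\dots+W_k| .$$
Hence $R_n/n\to0$ almost surely and in mean. This includes random walks, which are null recurrent, and transient signals such as $b(x)=(1+|x|)^{-1/2}$ with Gaussian noise.

## 5 Necessity of the range condition

In this section $\omega$ is a countable family of independent fair signs. The superscript $\omega$ refers to the model with kernel $Q^\omega$, whose optimal filter knows $\omega$. The competing filter does not.

A kernel is *pseudo–mixing* if for each $D$ there is $\varepsilon_D>0$ such that $Q(z,\cdot)\ge\varepsilon_D\,Q(x,\cdot)$ whenever $|x-z|\le D$. This is equivalent to [13, Definition 4.1].

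**Theorem 5.1.** *Let $g$ be any density, let $Q$ satisfy Assumption A2 uniformly, and let $\varepsilon>0$. There exist $c>0$ and kernels $Q^\omega$ with the following properties.*

*(i) Every $Q^\omega$ satisfies A2 uniformly, is pseudo–mixing if $Q$ is, and satisfies $\sup_x\|Q^\omega(x,\cdot)-Q(x,\cdot)\|\le\varepsilon$.*

*(ii) For every $\mu_0$ and every filter $\tilde\mu$, there is a function $Z(\omega)\ge0$ with mean at most $1$ such that, for all $n\ge1$,*
$$\mathcal E_n^\omega(\tilde\mu)\ge\frac{c\,\mathbb E^\omega R_n-Z(\omega)}{n}.$$

Combining this with Theorem 4.1 gives the range criterion.

**Corollary 5.2.** *In the setting of Theorem 5.1, assume A1 and fix $\mu_0$. For almost every $\omega$,*
$$\mathcal E_n^\omega(\hat\mu)\to0\quad\Longleftrightarrow\quad\mathbb E^\omega R_n=o(n).$$
*For any other filter, the set of $\omega$ where its average error tends to zero and that of $\hat\mu$ does not is a null set.*

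*Proof of Theorem 5.1.* Let $\delta=2^{-j}$ and $0<\theta\le1/2$. Cut each $\delta$–cube in two halves along the first coordinate, and let $\psi=1$ on the left halves and $\psi=-1$ on the right halves. Give each $\delta$–cube $C$ a sign $\omega(C)$, and set
$$b_{C,\pm}=\delta^{-m}(1\pm\theta\psi)\,\mathbf 1_C,\qquad Q^\omega(x,\cdot)=\sum_CQ(x,C)\,b_{C,\omega(C)} .$$
By (1), the distance to $Q(x,\cdot)$ is at most $2^m\sigma(q_x,\delta)+\theta$, which is at most $\varepsilon$ for $\delta$ and $\theta$ small.

The new densities are constant on $\delta/2$–cubes, so their modulus $\sigma(\cdot,b)$ is at most $4mb/\delta$. Tightness is preserved, because mass is moved by at most $\delta$. Pseudo–mixing is preserved, because $Q^\omega$ is $Q$ followed by a Markov kernel. This proves (i).

Under $Q^\omega$, the restriction of $\nu_k$ to a $\delta$–cube $C$ is a multiple of $b_{C,\omega(C)}$. Hence $\mu_k(\cdot\mid C)=\rho_{\omega(C)}(C,Y_k)$, where $\rho_\pm(C,y)$ is the probability density proportional to $g(y-\cdot)\,b_{C,\pm}$. Let $C_k$ be the $\delta$–cube of $X_k$, and put
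$$D_k=\|\rho_{\omega(C_k)}(C_k,Y_k)-\tilde\mu_k(\cdot\mid C_k)\|,$$
where $\tilde\mu_k(\cdot\mid C)$ is taken uniform on $C$ if $\tilde\mu_k(C)=0$. Apply Lemma 2.1 to $\mu_k$ and $\tilde\mu_k$, conditioning on the cube. Taking expectations gives
$$\mathbb E^\omega\|\mu_k-\tilde\mu_k\|\ge\tfrac12\,\mathbb E^\omega D_k .\tag{8}$$

We now also average over $\omega$. Let $\mathcal G_{k-1}$ be generated by $X_{0:k-1}$, $Y_{1:k-1}$, the signs $\omega(C_1),\dots,\omega(C_{k-1})$ and the next cube $C_k$. Let $\chi_k$ be the indicator of the event $C_k\notin\{C_1,\dots,C_{k-1}\}$.

The dynamics uses the sign of a cube only to position a point that lands in it. So on $\{\chi_k=1\}$, the sign $\omega(C_k)$ is still fair given $\mathcal G_{k-1}$. Given also that this sign is $\pm$, the density of $Y_k$ is $g*b_{C_k,\pm}\ge\frac12\,g*(\delta^{-m}\mathbf 1_{C_k})$. The triangle inequality yields
$$\mathbb E[D_k\mid\mathcal G_{k-1}]\ge\gamma\,\chi_k,\qquad\gamma=\frac14\int\big(g*\delta^{-m}\mathbf 1_C\big)(y)\,\|\rho_+(C,y)-\rho_-(C,y)\|\,dy .\tag{9}$$
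The number $\gamma\le1/2$ does not depend on $C$.

To see that $\gamma>0$, take a cube of side $\delta/2$ with positive $g$–mass. Take a hyperplane orthogonal to the first axis which splits this mass into two positive parts. Choose $y$ such that $y-C$ covers this cube and is bisected by the hyperplane. Then $g(y-\cdot)$ charges both halves of $C$, so $\rho_+(C,y)\ne\rho_-(C,y)$. The two masses are continuous in $y$, so this remains true in a neighbourhood.

Since $\exp(-D)\le1-D/3$ on $[0,2]$, inequality (9) shows that $\exp\sum_{k\le n}(\gamma\chi_k/3-D_k)$ is a supermartingale. By the maximal inequality, the variable
$$Z_0=\sup_{n\ge0}\sum_{k=1}^n(\gamma\chi_k/3-D_k)$$
satisfies $\mathbb P[Z_0>z]\le\exp(-z)$, so $\mathbb EZ_0\le1$. Finally $\sum_{k\le n}\chi_k\ge R_n-1$. Together with (8), this gives (ii) with $c=\gamma/6$ and $Z(\omega)=\gamma/6+\frac12\mathbb E^\omega Z_0$. □

**Remark 5.3.** Assumption A1 is necessary, even for i.i.d. signals. If it fails, smoothing gives a nonzero $u\in L^1$ with $g*u=0$. Once normalized, the positive and negative parts of $u$ are mutually singular densities with the same convolution by $g$. The two corresponding i.i.d. signals produce the same law of observations and have mutually singular optimal filters.

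Knowledge of $g$ cannot simply be dropped either. For an i.i.d. Gaussian signal in Gaussian noise, the observations identify only the sum of the two variances.

**Remark 5.4.** Theorem 5.1 concerns dynamics that are unknown locally. It does not prevent learning within a parametric or translation invariant family whose range grows linearly.

## 6 Convergence at every time for pseudo–mixing signals

Given a filter $\tilde\mu$, we average its restarts over a window of length $\ell=\lfloor n^{1/3}\rfloor$:
$$\tilde\mu_n^{\rm win}=\frac1\ell\sum_{i=1}^{\ell}\tilde\mu_i[Y_{n-i+1},\dots,Y_n].$$
The brackets show the observations given to $\tilde\mu_i$. We write $\mathbb E_x$ and $\mathcal E^x_n$ when $\mu_0=\delta_x$.

**Proposition 6.1.** *Assume that $Q^2\ge c\,Q$ for some $0<c<1$. Then for every filter $\tilde\mu$, every $\mu_0$ and every $n\ge1$,*
$$\mathbb E\|\mu_n-\tilde\mu_n^{\rm win}\|\le\sup_x\mathcal E^x_\ell(\tilde\mu)+C\,n^{-1/6},$$
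*where $C$ depends only on $c$.*

**Theorem 6.2.** *Assume that A1 holds, that A2 holds uniformly with $f(x)=x$, and that $Q$ is pseudo–mixing. If $\sup_x\mathbb E_xR_n=o(n)$, then*
$$\lim_{n\to\infty}\ \sup_{\mu_0}\ \mathbb E\|\mu_n-\hat\mu_n^{\rm win}\|=0 .$$
*The convergence is uniform over kernels sharing the compact set, the constants $\varepsilon_D$ and the bound on the range.*

*Proof of Proposition 6.1.* We use the classical argument behind the zero–two law [19]. The hypothesis gives $Q^2\ge c\,Q\,(\mathrm{Id}+Q)/2$. Hence
$$Q^2=c\,Q\,\frac{\mathrm{Id}+Q}2+(1-c)\,S,$$
where $S$ is a Markov kernel commuting with $Q$.

The absolute values of the coefficients of the polynomial $2^{-j}(1+z)^j(1-z)$ sum to $2^{1-j}\max_i\binom ji\le2/\sqrt{j+1}$. Expand $(Q^2)^t$, and let $N$ be binomial with parameters $(t,c)$. We obtain
$$\|\mu_0Q^{2t}(\mathrm{Id}-Q)\|\le2\,\mathbb E(1+N)^{-1/2}\le\frac2{\sqrt{c\,(t+1)}} .$$
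The same bound holds with $Q^{2t+1}$ in place of $Q^{2t}$. So for $i\le\ell$, the laws of $X_{n-i}$ and $X_n$ are within $Cn^{-1/6}$ of each other.

Let $F_i(x)=\mathbb E_x\|\mu_i-\tilde\mu_i\|\in[0,2]$. The law of $X_n$ given $X_{n-i}$ and $\mathcal Y_n$ is the optimal filter started from $\delta_{X_{n-i}}$ and run on the last $i$ observations. Its conditional expectation given $\mathcal Y_n$ is $\mu_n$. By Jensen's inequality,
$$\mathbb E\|\mu_n-\tilde\mu_i[Y_{n-i+1},\dots,Y_n]\|\le\mathbb EF_i(X_{n-i})\le\mathbb EF_i(X_n)+Cn^{-1/6}.$$
Averaging over $i$ gives the result. □

*Proof of Theorem 6.2.* Choose $D$ such that $Q(x,\{z:|z-x|\le D\})\ge1/2$ for all $x$. Pseudo–mixing gives $Q^2\ge\frac12\varepsilon_DQ$. Now apply Proposition 6.1 and Theorem 4.1. □

## 7 Pseudo–mixing walks in an unknown medium

Let $\kappa$ be a positive symmetric probability distribution on $\mathbb Z^m$, such that $\kappa(c')/\kappa(c)$ is bounded over $|c-c'|\le1$. Let $\tau$ be the first return time to the origin of the random walk with steps distributed as $\kappa$. By time reversal, this walk is at a new site at time $k$ with probability $\mathbb P[\tau>k]$. Its mean range is therefore
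$$r_n=\sum_{k=0}^n\mathbb P[\tau>k],$$
and $r_n=o(n)$ if and only if the walk is recurrent.

Fix $\Lambda\ge4m$. Let $\mathcal W$ be the class of kernels $Q(x,dx')=q(x,x')\,dx'$ such that:

- (W1) $\ \Lambda^{-1}\kappa([x']-[x])\le q(x,x')\le\Lambda\,\kappa([x']-[x])$,
- (W2) $\ \pi(x)\,q(x,x')=\pi(x')\,q(x',x)$ for some positive measurable function $\pi$,
- (W3) $\ \sigma(q(x,\cdot),b)\le\Lambda b$ for all $x$ and $b$, and $\|q(x,\cdot)-q(z,\cdot)\|\le\Lambda|x-z|$ for $x,z$ in the same cell.

These kernels are pseudo–mixing and satisfy A2 uniformly with $f(x)=x$, with common constants. By (W1) and (W2) we can normalize $\pi$ so that $1\le\pi\le\Lambda^2$. The minimax error at time $n$ is
$$\mathcal M_n=\inf_{\tilde\mu}\ \sup_{Q\in\mathcal W,\ \mu_0}\mathbb E\|\mu_n-\tilde\mu_n\| .$$

**Proposition 7.1.** *There is a constant $C$, depending only on $\Lambda$, such that $\mathbb E_xR_n\le C\sqrt{n\,r_n}$ for all $Q\in\mathcal W$, $x\in E$ and $n\ge1$.*

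**Theorem 7.2.** *Under Assumption A1, $\mathcal M_n\to0$ if and only if the $\kappa$–walk is recurrent. In the recurrent case, the error of $\hat\mu_n^{\rm win}$, which uses neither $\kappa$ nor $\Lambda$, tends to zero uniformly over $\mathcal W$ and $\mu_0$. In all cases $\mathcal M_n\ge c\,\mathbb P[\tau>n]$, where $c>0$ depends only on $g$.*

A filter that knows the class $\mathcal W$ gives a quantitative upper bound.

**Theorem 7.3.** *Assume that $\kappa$ has a finite moment of some positive order, that $\mathbb E|V_1|^m<\infty$, and that $|\hat g(\xi)|\ge c_0(1+|\xi|)^{-\beta_0}$ for some $c_0,\beta_0>0$. Then there are constants $C,\gamma_0>0$ such that, with $\ell=\lfloor n^{1/3}\rfloor$,*
$$\mathcal M_n\le C\,(r_\ell/\ell)^{\gamma_0}.$$

*Proof of Proposition 7.1.* We compare Dirichlet forms. For $0<s<1$, consider on $L^2(\pi)$ the nonnegative quadratic form
$$\mathcal D_s(u)=\langle u,(\mathrm{Id}-sQ)u\rangle_\pi=(1-s)\int u^2\pi+\frac s2\iint\pi(x)\,q(x,x')\,(u(x)-u(x'))^2\,dx\,dx' .$$
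Fix a cell $A$. Let $T_A$ and $T_A^+$ be the first times $k\ge0$ and $k\ge1$, respectively, at which $X_k\in A$. Put $H(x)=\mathbb E_xs^{T_A}$.

The function $H$ is bounded by $\sum_ks^kQ^k\mathbf 1_A$, so it lies in $L^2(\pi)$. It equals $1$ on $A$, and $(\mathrm{Id}-sQ)H=0$ outside $A$. Hence $H$ minimizes $\mathcal D_s$ among the functions equal to $1$ on $A$, and
$$\mathcal D_s(H)=\int_A\big(1-\mathbb E_xs^{T_A^+}\big)\,\pi(x)\,dx .$$
For the $\kappa$–walk and the site corresponding to $A$, the analogous function $H^0$ has energy $1-\mathbb Es^\tau$. Testing with $u(x)=H^0([x])$ gives $\mathcal D_s(H)\le\Lambda^3(1-\mathbb Es^\tau)$.

By (W1), $Q(x,\cdot)\le\Lambda^2Q(z,\cdot)$ for $x,z\in A$. Since $1-\mathbb E_xs^{T_A^+}=Q(1-sH)(x)$, we conclude that
$$\sup_{x\in A}\big(1-\mathbb E_xs^{T_A^+}\big)\le\Lambda^5\,(1-\mathbb Es^\tau).$$

Take $s=1-1/T$, with $T\ge2$ an integer. Since $\mathbb P[\tau>k]$ is nonincreasing,
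$$1-\mathbb Es^\tau=\frac1T\sum_{k\ge0}s^k\,\mathbb P[\tau>k]\le\frac{r_T}{T}+\mathbb P[\tau>T]\le\frac{2r_T}T .$$
Also $1-s^T\ge1/2$. Therefore $\mathbb P_x[T_A^+>T]\le4\Lambda^5r_T/T$ for $x\in A$.

Count each visited cell at its last visit up to time $n$. This visit either occurs in the last $T$ steps, or is followed by $T$ steps without return. Hence, for $2\le T\le n$,
$$\mathbb E_xR_n\le T+4\Lambda^5\,n\,r_n/T .$$
Choose $T=\lceil\sqrt{n\,r_n}\,\rceil$. If this exceeds $n$, use $R_n\le n+1\le T$ instead. □

*Proof of Theorem 7.2.* In the recurrent case, apply Proposition 7.1 and Theorem 6.2.

For the lower bound, apply the construction of Section 5 to the kernel $\kappa([x']-[x])\,dx'$, with $\delta=1$ and $\theta=1/2$. It gives
$$q^\omega(x,x')=\kappa([x']-[x])\,\pi^\omega(x'),\qquad\pi^\omega(x)=1+\tfrac12\,\omega([x])\,\psi(x).$$
These kernels are reversible w.r.t. $\pi^\omega$, and they belong to $\mathcal W$ because $\Lambda\ge4m$. For every $\omega$, the sequence $[X_k]$ is a $\kappa$–walk, so $\mathbb E\chi_n=\mathbb P[\tau>n-1]$. Averaging (8) over $\omega$ and using (9), we get $\mathcal M_n\ge\frac\gamma2\,\mathbb P[\tau>n]$. In the transient case this is bounded away from zero. □

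*Proof of Theorem 7.3.* Let $\zeta=(r_\ell/\ell)^{1/2}$. We have $\zeta\ge n^{-1/6}$, and we may assume $\zeta\le1$. By Proposition 6.1, it is enough to construct a filter with $\mathcal E_\ell^x\le C\zeta^{\gamma'}$ for some $\gamma'>0$, uniformly in $x$ and $Q\in\mathcal W$. We use a mixture over a net, as in Yang and Barron [24], drawn independently in each cell. Below, $\beta$ denotes a sufficiently large constant.

*Step 1: a net for one cell.* Let $\mathcal L$ be the set of Markov kernels from $[0,1)^m$ to $E$ satisfying (W1) and (W3), with the distance $\sup_x\|q(x,\cdot)-q'(x,\cdot)\|$. Let $\kappa$ have a moment of order $\vartheta>0$, and let $\varepsilon\le1$ be dyadic.

For each corner $x$ of an $\varepsilon$–cube of $[0,1)^m$, record the masses that $q(x,\cdot)$ gives to the $\varepsilon$–cubes within distance $\varepsilon^{-1/\vartheta}$ of the origin. Round them to precision $\varepsilon^{1+m+m/\vartheta}$. By (W1), (W3) and (1), two kernels with the same record are within $C\varepsilon$ of each other. So $\mathcal L$ contains a $C\varepsilon$–net $\mathcal N$ with $\log\#\mathcal N\le C\varepsilon^{-\beta}$. For $q,q'\in\mathcal L$, (W1) also gives, at each starting point,
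$$\int q\log\frac q{q'}\le\int\frac{(q-q')^2}{q'}\le\Lambda^2\,\|q-q'\| .\tag{10}$$

*Step 2: prediction of the observations.* Given $Y_1$, define an auxiliary model as follows. In each cell, draw independently a uniform element of $\mathcal N$ and translate it to that cell. Draw $X_2$ from $\lambda(\cdot-Y_1)$, where $\lambda(x)\propto(1+|x|)^{-m-1}$. Run the resulting chain, and add observation noise with density $g$. For $k\ge2$, let $\tilde p_k$ be the predictive density of $Y_k$ in this model.

Let $q^*$ be a best approximation of the true $q$ from the net, cell by cell. A path involves the draws of at most $R_\ell$ cells. The auxiliary density of $X_{2:\ell}$ is therefore at least
$$\lambda(X_2-Y_1)\,(\#\mathcal N)^{-R_\ell}\prod_{k=3}^{\ell}q^*(X_{k-1},X_k).$$
The moment assumptions give $\mathbb E\log[q(X_1,X_2)/\lambda(X_2-Y_1)]\le C$. By (10) and Proposition 7.1, the law of $X_{2:\ell}$ given $(X_1,Y_1)$ has expected relative entropy at most $C\ell\,(\varepsilon+\varepsilon^{-\beta}\zeta)$ w.r.t. the auxiliary law.

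Adding the noise cannot increase this entropy. We apply the chain rule and Pinsker's inequality, and then remove the conditioning on $X_1$ by Jensen's inequality. This gives
$$\frac1\ell\sum_{k=2}^\ell\mathbb E_x\|p_k-\tilde p_k\|\le C\,(\varepsilon+\varepsilon^{-\beta}\zeta)^{1/2}.$$

*Step 3: deconvolution.* Let $K$ be a smooth probability density supported in the unit ball. For $0<b\le1$, define $\phi_b$ by $\hat\phi_b(\xi)=\hat K(b\xi)/\hat g(\xi)$, so that $g*\phi_b=b^{-m}K(\cdot/b)$. The derivatives of $1/\hat g$ up to order $m$ grow at most polynomially. With $H^m$ the Sobolev space, it follows that $\|\phi_b\|\le C\|\hat\phi_b\|_{H^m}\le Cb^{-\beta}$.

Put $\tilde\nu_k=(\phi_b*\tilde p_k)^+$ and $\tilde\mu_k=\Psi_k\cdot\tilde\nu_k$ for $k\ge2$, with $\tilde\mu_1$ arbitrary. By (W3),
$$\|\nu_k-\tilde\nu_k\|\le\Lambda b+Cb^{-\beta}\|p_k-\tilde p_k\| .$$
Using (2), we obtain
$$\mathcal E^x_\ell(\tilde\mu)\le\frac2\ell+Cb+Cb^{-\beta}(\varepsilon+\varepsilon^{-\beta}\zeta)^{1/2}.$$
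Take $\varepsilon$ of order $\zeta^{1/(1+\beta)}$ and $b=\varepsilon^{1/(2+2\beta)}$. Since $1/\ell\le\zeta^2$, the proof is complete. □

**Example 7.4.** Consider a target that takes random steps and prefers some locations to others:
$$q(x,x')\propto q_0(x'-x)\,\exp U(x').$$
Here $U$ is an unknown bounded Lipschitz function, and $q_0$ is a symmetric density with Lipschitz logarithm. This kernel belongs to $\mathcal W$ with $\kappa(c)\propto q_0(c)$, for $\Lambda$ large enough.

If $\kappa$ has finite variance, then $\mathbb P[\tau>n]$ is of order $n^{-1/2}$ for $m=1$, of order $1/\log n$ for $m=2$, and bounded below for $m\ge3$ [12, Chapter 4]. Let the coordinates of the observation noise be independent Laplace variables. Theorems 7.2 and 7.3 give, for the class $\mathcal W$ and some $\gamma_1>0$,
$$\begin{aligned}
c\,n^{-1/2}&\le\mathcal M_n\le C\,n^{-\gamma_1}&&\text{if }m=1,\\
c\,(\log n)^{-1}&\le\mathcal M_n\le C\,(\log n)^{-\gamma_1}&&\text{if }m=2,\\
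c&\le\mathcal M_n&&\text{if }m\ge3.
\end{aligned}$$

In dimension one, the walk associated with $q_0(x)\propto(1+|x|/s)^{-s}$ is recurrent exactly when $s\ge2$ [21, Section 8]. Under A1, the optimal filter can thus be learned in an unknown medium for the polynomial, exponential and logistic steps listed in [13, Example 4.3]. For $1<s<2$ the signals are still pseudo–mixing, but no filter learns uniformly over $\mathcal W$.
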